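\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\declaretheorem[numberwithin=section]{theorem}
\declaretheorem[sibling=theorem]{lemma}
\declaretheorem[sibling=theorem]{proposition}
\declaretheorem[sibling=theorem]{fact}
\declaretheorem[style=definition,sibling=theorem]{remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\pair}[1]{\langle #1\rangle}
\newcommand{\nrm}[1]{\lVert #1\rVert}

\title{A Short Proof of Adaptive Convergence for\\ Zeroth-Order Optimization with Directional Hints}
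\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We revisit Control-Variate Zeroth-Order Descent (CV-ZOD), a method of Ryabchenko, Qian and Mou for nonconvex optimization from function values and hint subspaces. They proved that, up to a logarithm, its rate adapts to the hints, ranging from $O(d/T)$ for useless hints to $O(1/T)$ for exact ones. We first give a short proof of their general convergence theorem. It rests on an elementary exponential inequality for a product of two Gaussian projections, which lets us charge the first-order noise of each step to a quantity that already bounds the second-order noise. We then deduce their adaptive theorem, for the same algorithm and with the same rate. The proofs are self-contained and need no smoothed objective, Hanson--Wright inequality, Bernstein inequality for martingales, or peeling. They also remove the bound on the reference vectors and the logarithm in the step-size cap of the general theorem.
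\end{abstract}

\section{Introduction}

A method that sees only function values has to find descent directions by exploration. For smooth nonconvex objectives on $\R^d$, Gaussian exploration reduces the expected squared gradient norm to $O(d/T)$ in $T$ steps, a factor of $d$ behind gradient descent \citep{ghadimi2013,nesterov2017}. A cheap surrogate may point toward the gradient and so help to close this gap, but its accuracy is unknown and can change during the run.

\citet{rqm2026} showed how to use such hints safely. Their method, CV-ZOD, turns the hint into a control variate and takes longer steps when the hint appears accurate. Their main result (Theorem~4.4 there) says that it matches, up to a logarithm, the rate given by step sizes that know the quality of every hint. They derive it from a general guarantee for arbitrary reference vectors and step sizes (Theorem~3.4 there).

The difficulty in both theorems is that the step sizes are random. The error of the output is then the expectation of a ratio of two dependent sums, and the usual descent argument in expectation controls only the numerator. A high-probability bound is needed instead. The original proof obtains one through Gaussian smoothing and a chain of concentration results, which leads us to ask:
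\begin{center}
\emph{Can the full adaptive guarantee be obtained from the descent inequality\\ and Markov's inequality, with only elementary Gaussian integrals?}
\end{center}
We show that it can, in two parts.
\begin{enumerate}[leftmargin=0.7cm]
\item \textbf{The general guarantee from one Gaussian inequality (Section~\ref{sec:general}).}
The noise in a step enters the descent inequality once linearly and once quadratically. Lemma~\ref{lem:gauss} controls the linear term by the same random quantity that bounds the quadratic term. The lemma holds at every scale, so one application of Markov's inequality replaces the martingale concentration theory. We recover both conclusions of their Theorem~3.4 under weaker hypotheses (Theorem~\ref{thm:general}).
\item \textbf{The adaptive guarantee (Section~\ref{sec:adaptive}).}
Chi-squared tail bounds show that the adaptive step size has the right order. The noise is then absorbed by the descent, and their Theorem~4.4 follows at full strength (Theorem~\ref{thm:adaptive}).
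\end{enumerate}

\paragraph{Related work.}
The algorithm and both theorems are due to \citet{rqm2026}, and theirs is the only earlier proof that we know. Appendix~\ref{app:prior} describes it and lists the steps that we keep. We do not invoke any of their results.

Applying Markov's inequality to an exponential supermartingale is a standard route to high-probability bounds for stochastic gradient methods with sub-Gaussian noise. The outline of our argument is closest to \citet[Lemmas~1 and~2]{li2020}; see also \citet{liu2023}. The noise here is not sub-Gaussian, and we handle it with a compensator that depends on the current sample. That idea comes from the theory of self-normalized martingales \citep{delapena2004,bercu2008,delyon2009}. The integral behind our compensator is a variant of the classical moment generating function of a product of normal variables \citep{craig1936}. Working with the objective itself and bounding the finite-difference error pathwise is also familiar; \citet{ye2026} does so for strongly convex problems without hints.

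\section{Problem setting}\label{sec:setting}

We adopt the setting of \citet{rqm2026}. The objective $f\colon\R^d\to\R$ is differentiable with finite infimum $f^*$, and there are $B,L>0$ such that, for all $x,y\in\R^d$,
\begin{equation}\label{eq:smooth}
\nrm{\nabla f(x)}\le B,
\qquad
\bigl|f(y)-f(x)-\pair{\nabla f(x),y-x}\bigr|\le\tfrac L2\nrm{y-x}^2 .
\end{equation}
For a fixed radius $\tau>0$, the algorithm observes difference quotients $\partial_\tau f(x;v):=(f(x+\tau v)-f(x))/\tau$. By \eqref{eq:smooth},
\begin{equation}\label{eq:fd}
\bigl|\partial_\tau f(x;v)-\pair{\nabla f(x),v}\bigr|\le\tfrac{L\tau}{2}\nrm v^2 .
\end{equation}
A run starts from a given point $x_1$, lasts $T\ge1$ iterations, and returns a point $\bar x$. The goal is to make $\E\nrm{\nabla f(\bar x)}^2$ small.

\paragraph{Hints and their quality.}
Iteration $t$ begins with a $k$-dimensional subspace $\cS_t\subseteq\R^d$. It may depend in any way on $x_t$ and the past, while each Gaussian vector drawn by the algorithm is independent of everything that precedes it. Let $\theta_t$ be the angle between $g_t:=\nabla f(x_t)$ and $\cS_t$, with $\theta_t:=0$ if $g_t=0$. The benchmark is given by the oracle step sizes
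\[
\alpha_t^*:=\frac1L\min\Bigl\{1,\frac{1}{d\sin^2\theta_t}\Bigr\},
\qquad
\cA_T^*:=\sum_{t=1}^T\alpha_t^*,
\]
where $\alpha_t^*=1/L$ if $\theta_t=0$.

\paragraph{Additional notation.}
Let $[T]:=\{1,\dots,T\}$, and let $P_{\cS}$ be the orthogonal projection onto $\cS$. The scale of the problem is $H:=D_f^2+B^2/L^2$, where $D_f^2:=\frac2L(f(x_1)-f^*)$. Logarithms are natural.

\section{Direct analysis of control-variate descent}\label{sec:general}

Section~\ref{sec:noise} isolates the noise of the gradient estimator and states the inequality that controls it. Section~\ref{sec:descent} turns this into a convergence guarantee. The proofs are in Appendix~\ref{app:general}.

\subsection{The noise of the control-variate estimator}\label{sec:noise}

Given a reference vector $m\in\R^d$ and a direction $u\sim\cN(0,I_d)$, the estimator of \citet{rqm2026} is
\[
G(x,m;u):=m+\bigl(\partial_\tau f(x;u)-\pair{m,u}\bigr)u .
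\]
Put $g=\nabla f(x)$ and $w=m-g$. By \eqref{eq:fd},
\begin{equation}\label{eq:decomp}
G(x,m;u)=g+n+h,
\qquad\text{where}\quad
n:=w-\pair{w,u}u
\quad\text{and}\quad
\nrm h\le\tfrac{L\tau}2\nrm u^3 .
\end{equation}
The noise $n$ affects a descent step through $\nrm n^2$ and through $-\pair{g,n}=\pair{g,u}\pair{w,u}-\pair{g,w}$. For the former, the triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:cs}
\nrm n^2\le\bigl(1+\nrm u^2\bigr)\bigl(\nrm w^2+\pair{w,u}^2\bigr).
\end{equation}
The key observation is that the last factor controls the latter as well.

\begin{restatable}[Compensated Gaussian product]{lemma}{GaussLemma}\label{lem:gauss}
Let $u\sim\cN(0,I_d)$. For all $a,b\in\R^d$,
\[
\E\exp\Bigl(\pair{a,u}\pair{b,u}-\pair{a,b}-\nrm a^2\bigl(\nrm b^2+\pair{b,u}^2\bigr)\Bigr)\le1 .
\]
\end{restatable}

Without the term $\pair{b,u}^2$, the expectation can be infinite, as it is for $a=b$ of unit length. With that term, no restriction on $a$ and $b$ is needed. Including it costs only a constant factor, because \eqref{eq:cs} makes us pay for it anyway.

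\subsection{Descent bound and general convergence guarantee}\label{sec:descent}

At iteration $t$, CV-ZOD chooses $m_t\in\R^d$ and $\alpha_t>0$ from the available information, draws a fresh $u_t\sim\cN(0,I_d)$, and moves to
\[
x_{t+1}=x_t-\alpha_tG(x_t,m_t;u_t).
\]
Given the run, it returns $\bar x=x_t$ with probability proportional to $\alpha_t$, for $t\in[T]$. Set $w_t:=m_t-g_t$ and
\[
\cA_T:=\sum_{t=1}^T\alpha_t,
\qquad
S_T:=\sum_{t=1}^T\alpha_t\nrm{g_t}^2,
\qquad
V_T:=d\sum_{t=1}^T\alpha_t^2\nrm{w_t}^2 .
\]
The output rule and the gradient bound give
\begin{equation}\label{eq:output}
\E\nrm{\nabla f(\bar x)}^2=\E[S_T/\cA_T],
\qquad
0\le S_T/\cA_T\le B^2 .
\end{equation}
Both convergence theorems follow from the next estimate. Throughout, $K:=312$; we have not optimized constants.

\begin{restatable}[Descent bound]{proposition}{DescentProp}\label{prop:descent}
Let $\delta\in(0,1]$ and $\iota:=\log(2T/\delta)$. Suppose that $d\ge\iota$ and $0<\alpha_t\le1/(2L)$ for all $t\in[T]$. Then, with probability at least $1-\delta$,
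\[
S_T/L\le K\bigl(H+\tau^2Td^3+\iota V_T\bigr).
\]
\end{restatable}

\citet{rqm2026} express their guarantee through the \emph{variance-descent balance} $\cB_T^\gamma:=V_T-S_T/(\gamma L)$. Passing to that form is a rearrangement.

\begin{restatable}[General guarantee]{theorem}{GeneralThm}\label{thm:general}
Fix $C_0\ge6K$. Under the hypotheses of Proposition~\ref{prop:descent}, let $\gamma:=C_0\iota$. With probability at least $1-\delta$,
\[
\frac1L\sum_{t=1}^T\alpha_t\nrm{\nabla f(x_t)}^2
\le6K\Bigl(D_f^2+\frac{B^2}{L^2}+\tau^2Td^3+\iota\,\cB_T^\gamma\Bigr).
\]
If the hypotheses hold with $\delta=1/T$, so that $\iota=\log(2T^2)$, and if $\tau^2Td^3\le B^2/L^2$, then
\[
\frac1L\,\E\nrm{\nabla f(\bar x)}^2
\le6K\,\E\biggl[\frac{D_f^2+B^2/L^2+\cB_T^\gamma\log(2T^2)}{\cA_T}\biggr].
\]
\end{restatable}

This contains Theorem~3.4 of \citet{rqm2026}, which draws the same conclusions assuming in addition that $\nrm{m_t}\le2B$ and $\alpha_t\le1/(\gamma L)$.

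\begin{remark}[The larger step-size cap]
The oracle choices $m_t=P_{\cS_t}g_t$ and $\alpha_t=\frac1L\min\{\frac12,\frac1{\gamma d\sin^2\theta_t}\}$ are now admissible, and they give $\cB_T^\gamma\le0$. If $\sin^2\theta_t\le2/(\gamma d)$ for all $t$, the second conclusion yields $\E\nrm{\nabla f(\bar x)}^2\le12KL^2H/T$, with no logarithmic factor.
\end{remark}

\section{Main result: the adaptive rate}\label{sec:adaptive}

We now turn to the version of CV-ZOD in which \citet{rqm2026} compute $m_t$ and $\alpha_t$ from function values. Section~\ref{sec:estimates} recalls their estimators and bounds the errors. Section~\ref{sec:rate} recalls their step size and states the main theorem. The proofs are in Appendix~\ref{app:adaptive}.

\subsection{Estimates from function values}\label{sec:estimates}

\paragraph{The reference vector.}
For an orthonormal basis $v_1,\dots,v_k$ of $\cS_t$, let
\begin{equation}\label{eq:ref}
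m_t:=\sum_{j=1}^k\partial_\tau f(x_t;v_j)\,v_j .
\end{equation}
Write $p_t:=\nrm{g_t}^2$ and $r_t:=\nrm{P_{\cS_t^\perp}g_t}^2=p_t\sin^2\theta_t$. By \eqref{eq:fd}, $|\pair{w_t,v_j}|\le L\tau/2$ for each $j$. Since $m_t\in\cS_t$, this gives
\begin{equation}\label{eq:residual}
\nrm{w_t}^2\le r_t+kL^2\tau^2/4 .
\end{equation}

\paragraph{The two squared norms.}
The estimates $\hat p_t$ of $p_t$ and $\hat r_t$ of $r_t$ are the averages
\[
\frac1N\sum_{i=1}^N\bigl(\partial_\tau f(x_t;P_{\cS}z_i)\bigr)^2
\]
for $\cS=\R^d$ and $\cS=\cS_t^\perp$, respectively. Each uses fresh independent vectors $z_i\sim\cN(0,I_d)$, drawn before $u_t$. Their error is measured by
\[
\varepsilon:=\tau^2L^2(d^2+\ell^2),
\qquad\text{where }\ell:=\log(4NT^2).
\]

\begin{restatable}[Accuracy of the norm estimates]{lemma}{NormLemma}\label{lem:norm}
Let $\cE$ be the event that, for all $t\in[T]$,
\[
p_t/8-5\varepsilon\le\hat p_t\le6p_t+10\varepsilon
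\qquad\text{and}\qquad
r_t/8-5\varepsilon\le\hat r_t\le6r_t+10\varepsilon .
\]
If $N\ge8\log(2T)$, then $\Pr(\cE^c)\le2/T$.
\end{restatable}

\subsection{Adaptive step sizes and convergence}\label{sec:rate}

The step size is
\begin{equation}\label{eq:step}
\alpha_t:=\frac1{\gamma L}\min\biggl\{1,\ \frac{\hat p_t+c_1\varepsilon}{16d\,\max\{0,\hat r_t-c_1\varepsilon\}}\biggr\},
\end{equation}
where the minimum is $1$ when the denominator vanishes. This is the rule of \citet{rqm2026} at the confidence parameter $1/(2T)$ used in their theorem.

\begin{restatable}[Size of the step]{lemma}{StepLemma}\label{lem:step}
Let $c_1\ge10$. On $\cE$, for all $t\in[T]$,
\[
\text{(i)}\quad\alpha_t\ge\frac{\alpha_t^*}{768\gamma},
\qquad\qquad
\text{(ii)}\quad\gamma L\alpha_t\,d\,\nrm{w_t}^2\le3\nrm{g_t}^2+18c_1d\varepsilon .
\]
\end{restatable}

Part~(ii) allows the term $\iota V_T$ in Proposition~\ref{prop:descent} to be absorbed into the left-hand side. Part~(i) bounds the denominator in \eqref{eq:output} from below. Together they give the main theorem.

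\begin{restatable}[Adaptive guarantee]{theorem}{AdaptiveThm}\label{thm:adaptive}
Fix constants $C_0\ge6K$, $C\ge8$ and $c_1\ge10$. Run CV-ZOD with \eqref{eq:ref} and \eqref{eq:step}, where $\gamma=C_0\log(2T^2)$ and $N=\lceil C\log(2T)\rceil$. If $d\ge\log(2T^2)$ and $\tau^2Td^3\le2B^2/L^2$, then
\[
\frac1L\,\E\nrm{\nabla f(\bar x)}^2
\le c\,\E\biggl[\frac{(D_f^2+B^2/L^2)\log(2T)}{\cA_T^*}\biggr],
\]
where $c$ depends only on $C_0$, $C$ and $c_1$.
\end{restatable}

This contains Theorem~4.4 of \citet{rqm2026}. Their condition on the radius is $\tau^2T(d^3+dk)\log(2T^2)\le B^2/L^2$, which implies ours because $\log(2T^2)>1/2$.

\section{Discussion and future work}

The analysis of CV-ZOD becomes short once the two noise terms are treated together. The quadratic term costs about $d$ times $\alpha_t^2(\nrm{w_t}^2+\pair{w_t,u_t}^2)$ per step. Lemma~\ref{lem:gauss} pays for the linear term with $\iota$ times the same quantity, so the hypothesis $d\ge\iota$ merges the two.

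The factor $\iota$ in front of $V_T$ comes from bounding each $\pair{w_t,u_t}^2$ separately. It would be interesting to know when averaging over iterations can remove it. Another question is whether an equally short argument can dispense with the gradient bound $B$.

\begin{thebibliography}{99}

\bibitem[Bercu and Touati(2008)]{bercu2008}
B.~Bercu and A.~Touati.
Exponential inequalities for self-normalized martingales with applications.
\emph{Annals of Applied Probability}, 18(5):1848--1869, 2008.

\bibitem[Craig(1936)]{craig1936}
C.~C. Craig.
On the frequency function of $xy$.
\emph{Annals of Mathematical Statistics}, 7(1):1--15, 1936.

\bibitem[de~la Pe{\~n}a et~al.(2004)]{delapena2004}
V.~H. de~la Pe{\~n}a, M.~J. Klass, and T.~L. Lai.
Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws.
\emph{Annals of Probability}, 32(3):1902--1933, 2004.

\bibitem[Delyon(2009)]{delyon2009}
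B.~Delyon.
Exponential inequalities for sums of weakly dependent variables.
\emph{Electronic Journal of Probability}, 14:752--779, 2009.

\bibitem[Fan et~al.(2015)]{fan2015}
X.~Fan, I.~Grama, and Q.~Liu.
Exponential inequalities for martingales with applications.
\emph{Electronic Journal of Probability}, 20(1):1--22, 2015.

\bibitem[Ghadimi and Lan(2013)]{ghadimi2013}
S.~Ghadimi and G.~Lan.
Stochastic first- and zeroth-order methods for nonconvex stochastic programming.
\emph{SIAM Journal on Optimization}, 23(4):2341--2368, 2013.

\bibitem[Li and Orabona(2020)]{li2020}
X.~Li and F.~Orabona.
A high probability analysis of adaptive SGD with momentum.
arXiv:2007.14294, 2020.

\bibitem[Liu et~al.(2023)]{liu2023}
Z.~Liu, T.~D. Nguyen, T.~H. Nguyen, A.~Ene, and H.~L. Nguyen.
High probability convergence of stochastic gradient methods.
arXiv:2302.14843, 2023.

\bibitem[Nesterov and Spokoiny(2017)]{nesterov2017}
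Y.~Nesterov and V.~Spokoiny.
Random gradient-free minimization of convex functions.
\emph{Foundations of Computational Mathematics}, 17(2):527--566, 2017.

\bibitem[Ryabchenko et~al.(2026)]{rqm2026}
A.~Ryabchenko, J.~Qian, and W.~Mou.
Adaptively incorporating directional hints into zeroth-order optimization.
arXiv:2609.08277, 2026.

\bibitem[Ye(2026)]{ye2026}
H.~Ye.
High-probability last-iterate guarantees for two-point Gaussian zeroth-order stochastic gradient descent.
arXiv:2606.20446, 2026.

\end{thebibliography}

\appendix

\section{Prior analysis of CV-ZOD}\label{app:prior}

\paragraph{What is replaced.}
\citet{rqm2026} apply the descent inequality to the Gaussian smoothing of $f$ and split the resulting martingale into a main part and a smoothing residual. For the main part, they compute the conditional variance by Isserlis' formula and bound the moment generating function near zero by the Hanson--Wright inequality. They then derive a Bernstein-type inequality from \citet{fan2015} and peel over the dyadic scales of $S_T$. Staying in the admissible range of the moment generating function uses both $\nrm{m_t}\le2B$ and the logarithmic step-size cap. In our proof, Lemma~\ref{lem:gauss} and Markov's inequality replace this chain, and no smoothed objective or residual martingale arises.

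\paragraph{What is kept.}
The decomposition \eqref{eq:decomp}, the union bound on $\nrm{u_t}$ and $\pair{w_t,u_t}$, the passage from $V_T$ to the balance, and the use of $\delta=1/T$ to reach expectations all follow their proof. Lemmas~\ref{lem:norm} and~\ref{lem:step} are coarser forms of their Lemmas~4.2 and~4.3, proved along the same lines. The coarser forms suffice because Proposition~\ref{prop:descent} needs no control on the sign of the balance.

\section{Proofs for Section~\ref{sec:general}: control-variate descent}\label{app:general}

In all remaining proofs we take $L=B=1$, so that $H=D_f^2+1\ge1$. To justify this, replace $f$ by $y\mapsto(L/B^2)f(By/L)$ and $(x_t,\tau,m_t,\alpha_t)$ by $(Lx_t/B,\,L\tau/B,\,m_t/B,\,L\alpha_t)$. Gradients and difference quotients are divided by $B$, and $\varepsilon$ by $B^2$, so the update and the rules \eqref{eq:ref} and \eqref{eq:step} are preserved. Each of $S_T/L$, $V_T$, $\cB_T^\gamma$, $H$ and $\tau^2$ is multiplied by $L^2/B^2$, and $\cA_T$ and $\cA_T^*$ by $L$. Every statement is therefore unchanged.

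\subsection{Proof of Lemma~\ref{lem:gauss}}

\GaussLemma*

\begin{proof}
The case $b=0$ is trivial. The exponent is unchanged by $(a,b)\mapsto(\nrm b\,a,\,b/\nrm b)$, so assume $\nrm b=1$. Put $z:=\pair{b,u}\sim\cN(0,1)$ and $s:=\pair{a,b}$, so that $s^2\le\nrm a^2$. Given $z$, the variable $\pair{a,u}$ is normal with mean $sz$ and variance $\nrm a^2-s^2$. Hence
\[
\E\bigl[e^{z\pair{a,u}-\nrm a^2z^2}\bigm|z\bigr]
=e^{(s-s^2/2-\nrm a^2/2)z^2}
\le e^{(s-s^2)z^2}.
\]
Since $s-s^2\le1/4$ and $(1-2s+2s^2)(1+2s+2s^2)=1+4s^4\ge1$,
\[
\E\,e^{(s-s^2)z^2}=(1-2s+2s^2)^{-1/2}\le(1+2s+2s^2)^{1/2}\le e^{s+s^2}\le e^{s+\nrm a^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:descent}}

\DescentProp*

\begin{proof}
Write $G(x_t,m_t;u_t)=g_t+n_t+h_t$ as in \eqref{eq:decomp}, and set
\[
\xi_t:=-\alpha_t\pair{g_t,n_t}=\alpha_t\bigl(\pair{g_t,u_t}\pair{w_t,u_t}-\pair{g_t,w_t}\bigr),
\qquad
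q_t:=\alpha_t^2\bigl(\nrm{w_t}^2+\pair{w_t,u_t}^2\bigr).
\]
Let $\cG_t$ be the $\sigma$-algebra of everything that precedes the draw of $u_t$. Given $\cG_t$, the quantities $g_t,w_t,\alpha_t$ are fixed and $u_t$ is standard Gaussian.

\medskip\noindent\textbf{Step 1: Descent.}
Using \eqref{eq:smooth}, the bound $\frac12\nrm{g_t+n_t+h_t}^2\le\nrm{g_t+h_t}^2+\nrm{n_t}^2$, and $\alpha_t^2\le\alpha_t/2$,
\begin{align*}
f(x_{t+1})-f(x_t)
&\le-\alpha_t\pair{g_t,g_t+h_t}+\tfrac{\alpha_t}2\nrm{g_t+h_t}^2+\xi_t+\alpha_t^2\nrm{n_t}^2\\
&=-\tfrac{\alpha_t}2\nrm{g_t}^2+\tfrac{\alpha_t}2\nrm{h_t}^2+\xi_t+\alpha_t^2\nrm{n_t}^2 .
\end{align*}
Sum over $t$, bounding $h_t$ by \eqref{eq:decomp} and $n_t$ by \eqref{eq:cs}:
\begin{equation}\label{eq:sum}
\tfrac12S_T\le\tfrac12D_f^2+\sum_{t=1}^T\Bigl(\xi_t+\bigl(1+\nrm{u_t}^2\bigr)q_t+\tfrac{\tau^2}{16}\nrm{u_t}^6\Bigr).
\end{equation}

\noindent\textbf{Step 2: The linear term.}
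Apply Lemma~\ref{lem:gauss} with $a=\iota g_t$ and $b=\alpha_tw_t$. Since $\nrm a\le\iota$, it gives $\E[e^{\iota\xi_t-\iota^2q_t}\mid\cG_t]\le1$. Successive conditioning yields $\E\exp\bigl(\sum_t(\iota\xi_t-\iota^2q_t)\bigr)\le1$. By Markov's inequality, outside an event of probability at most $e^{-\iota}\le\delta/2$,
\begin{equation}\label{eq:linear}
\sum_{t=1}^T\xi_t\le1+\iota\sum_{t=1}^Tq_t .
\end{equation}

\noindent\textbf{Step 3: The size of the directions.}
Apply Fact~\ref{fact:chi} with $y=2\iota$, conditionally on $\cG_t$, to $\nrm{u_t}^2$ and, if $w_t\ne0$, to $\pair{w_t,u_t}^2/\nrm{w_t}^2$. Outside an event of probability at most $2Te^{-2\iota}\le\delta/2$, for all $t\in[T]$,
\[
\nrm{u_t}^2\le2d+8\iota\le10d,
\qquad
q_t\le(3+8\iota)\,\alpha_t^2\nrm{w_t}^2\le13\iota\,\alpha_t^2\nrm{w_t}^2,
\]
where we used $3/5<\log2\le\iota\le d$. Now insert \eqref{eq:linear} into \eqref{eq:sum}. The coefficient of $q_t$ becomes $1+\iota+\nrm{u_t}^2\le12d$, so
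\[
S_T\le D_f^2+2+312\,\iota V_T+125\,\tau^2Td^3 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

\GeneralThm*

\begin{proof}
Since $\iota V_T=\iota\cB_T^\gamma+S_T/C_0$ and $C_0\ge6K$,
\begin{equation}\label{eq:balance}
3K\iota V_T\le3K\iota\cB_T^\gamma+S_T/2 .
\end{equation}
On the event of Proposition~\ref{prop:descent}, we therefore have $S_T\le3K(H+\tau^2Td^3+\iota\cB_T^\gamma)+S_T/2$. This is the first claim.

For the second, let $Y:=S_T/\cA_T\in[0,1]$. As $\tau^2Td^3\le H$, the proposition gives $Y\le2K(H+\iota V_T)/\cA_T$ outside an event of probability at most $1/T$. Moreover, $1/T\le H/\cA_T$ on every run. Thus, by \eqref{eq:balance},
\[
\E Y\le3K\,\E\Bigl[\frac{H+\iota V_T}{\cA_T}\Bigr]
\le3K\,\E\Bigl[\frac{H+\iota\cB_T^\gamma}{\cA_T}\Bigr]+\frac12\,\E Y .
\]
Both ratios are bounded below, so their expectations exist, possibly as $+\infty$. Subtract $\frac12\E Y$ and use \eqref{eq:output}.
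\end{proof}

\section{Proof of Theorem~\ref{thm:adaptive}}\label{app:adaptive}

We keep $L=B=1$. The theorem comes first, followed by the two lemmas on which it relies.

\AdaptiveThm*

\begin{proof}
Let $\iota:=\log(2T^2)$. The rule \eqref{eq:step} always gives $0<\alpha_t\le1/\gamma\le1/2$, so Proposition~\ref{prop:descent} applies with $\delta=1/T$. By Lemma~\ref{lem:norm}, its conclusion and $\cE$ hold together outside an event of probability at most $3/T$.

\medskip\noindent\textbf{Step 1: Absorbing the noise.}
Suppose that both hold. Multiply Lemma~\ref{lem:step}(ii) by $\alpha_t/C_0$ and sum over $t$. Since $3/C_0\le1/(2K)$ and $18\alpha_t/C_0\le1$,
\[
\iota V_T\le\frac{S_T}{2K}+c_1Td\varepsilon .
\]
We have $\ell=\iota+\log(2N)\le d+N\le(C+2)d$, and so $Td\varepsilon\le(C+3)^2\tau^2Td^3\le2(C+3)^2$. Proposition~\ref{prop:descent} now gives
\[
S_T\le2K\bigl(H+2+2c_1(C+3)^2\bigr)\le c'H,
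\]
where $c'$ depends only on $C$ and $c_1$. By Lemma~\ref{lem:step}(i), $S_T/\cA_T\le768c'\gamma H/\cA_T^*$.

\medskip\noindent\textbf{Step 2: Expectations.}
On the exceptional event, $S_T/\cA_T\le1$. Using \eqref{eq:output}, then $\cA_T^*\le T$ and $\gamma H\ge1$,
\[
\E\nrm{\nabla f(\bar x)}^2
\le768c'\,\E\Bigl[\frac{\gamma H}{\cA_T^*}\Bigr]+\frac3T
\le(768c'+3)\,\E\Bigl[\frac{\gamma H}{\cA_T^*}\Bigr].
\]
Since $\gamma\le2C_0\log(2T)$, the theorem follows for every $T\ge1$.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:norm} and~\ref{lem:step}}

\NormLemma*

\begin{proof}
Consider one of the $2T$ estimates, condition on everything before its samples are drawn, and put $v:=P_{\cS}g_t$. By Fact~\ref{fact:chi} with $y=N/4$ and $y=\ell$, the bounds
\[
\tfrac14\nrm v^2\le\frac1N\sum_{i=1}^N\pair{v,z_i}^2\le3\nrm v^2,
\qquad
\max_{i\le N}\nrm{z_i}^2\le2d+4\ell
\]
hold outside an event of probability at most $2e^{-N/4}+Ne^{-\ell}\le1/T^2$. When they hold, \eqref{eq:fd} gives $\partial_\tau f(x_t;P_{\cS}z_i)=\pair{v,z_i}+\eta_i$ with $\eta_i^2\le\tau^2(d+2\ell)^2\le5\varepsilon$. Averaging
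\[
\tfrac12\pair{v,z_i}^2-\eta_i^2\le\bigl(\pair{v,z_i}+\eta_i\bigr)^2\le2\pair{v,z_i}^2+2\eta_i^2
\]
over $i$ gives the stated bounds for this estimate. A union bound over the $2T$ estimates finishes the proof.
\end{proof}

\StepLemma*

\begin{proof}
Let $\rho:=\gamma\alpha_t\in(0,1]$. If the denominator in \eqref{eq:step} vanishes, then $\rho=1\ge\alpha_t^*$. Otherwise, on $\cE$, it lies in $(0,96dr_t]$ and the numerator is at least $p_t/8$. Hence $\rho\ge\min\{1,p_t/(768dr_t)\}\ge\alpha_t^*/768$, which proves~(i).

In either case, \eqref{eq:step} implies $16d\rho(\hat r_t-c_1\varepsilon)\le\hat p_t+c_1\varepsilon$. On $\cE$, this gives
\[
16d\rho\,(r_t/8-2c_1\varepsilon)\le6p_t+2c_1\varepsilon,
\qquad\text{so}\qquad
d\rho\,r_t\le3p_t+17c_1d\varepsilon .
\]
Finally, $\nrm{w_t}^2\le r_t+\varepsilon$ by \eqref{eq:residual} and $k\le d$, which proves~(ii).
\end{proof}

\section{Technical preliminaries}

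\begin{fact}\label{fact:chi}
Let $X$ be chi-squared with $\nu$ degrees of freedom, and let $y\ge0$. Then
\[
\Pr(X>2\nu+4y)\le e^{-y}
\qquad\text{and}\qquad
\Pr(X<\nu/4)\le e^{-\nu/4}.
\]
\end{fact}

\begin{proof}
For $s<1/2$ we have $\E e^{sX}=(1-2s)^{-\nu/2}$. Markov's inequality with $s=1/4$ and with $s=-1$ bounds the two probabilities by $2^{\nu/2}e^{-\nu/2-y}$ and $3^{-\nu/2}e^{\nu/4}$. Now use $2<e<3$.
\end{proof}

\end{document}
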